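# The Limits of Association Between Consolidated Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random graph model of memory of Legenstein, Maass, Papadimitriou and Vempala, two assemblies are expected to grow closer when their stimuli are experienced together. We determine how much closer they can get once both are *consolidated*, that is, stored until their synapses reach the weight ceiling. There are $n$ cells, the synapse probability is $p\le 1/2$, and the two stimuli and their assemblies have size $K$, with $\sqrt n\le K\le n^{1-\delta}$. For $Kp\ge\ln^4 n$ and a constant ceiling above three times the initial weight, we prove the following. (1) Single and joint presentations separated by pauses move no cell at all. (2) If $Kp\le (n/K)^{6-4\sqrt2-\varepsilon}$, the best of all presentation schedules, of any length, replaces a fraction $(n/K)^{-(3-2\sqrt2)+o(1)}$ of an assembly. We find this fraction within a factor $1+o(1)$. (3) If $Kp\ge (n/K)^{6-4\sqrt2+\varepsilon}$, a fixed schedule of constant length makes the two stimuli evoke exactly the same assembly from the fourth step on. In the limit of slow plasticity we also find the constant in the threshold at which almost all of an assembly can be replaced. For $\ln(n/K)\le Kp\le\ln^4n$ and sufficiently strong plasticity, we determine the optimal exponent.

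**Keywords and phrases** Assemblies, association, Hebbian plasticity, random graphs, phase transitions

## 1 Introduction

How far can experience move a memory that is already established? Ison, Quian Quiroga and Fried [5] observed that a human neuron selective for one picture can begin responding to a second, after the subject has seen the two combined. Legenstein, Maass, Papadimitriou and Vempala [7] proposed an explanation in a model consisting of a random directed graph, a cap of $K$ firing cells per step, and Hebbian plasticity. Their Theorem 5 asserts that, after a joint presentation, some fraction $\mu>0$ of each assembly responds to the other stimulus. They regard their estimate of this fraction, below one percent, as conservative. They also suggest that repeated joint presentations may make the two assemblies indistinguishable, and that this could underlie perceptual invariants.

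In this paper we find the best possible form of such a theorem for consolidated assemblies. We optimize over *all* schedules of presentations of the two stimuli. A schedule may be arbitrarily long, and its designer may know the graph. Write $N=n/K$, and suppose for now that $Kp\ge\ln^4n$ and that the weight ceiling exceeds 3.

Our first result is that the protocol of [7] has no effect on either assembly, however often it is repeated (Theorem 3). The argument in [7] lets synapses saturate during the joint presentation. If they also saturated when the memories were stored, then the conclusion of that theorem fails in this range of $p$.

Other schedules do better, by switching stimuli without a pause. We show that when $Kp\le N^{6-4\sqrt2-\varepsilon}$, the largest fraction of an assembly that any schedule can replace is

$$(1+o(1))\;2^{-(\sqrt2-1)/2}\;Q\big((\sqrt2-1)\,Q^{-1}(1/N)\big)\;=\;N^{-(3-2\sqrt2)+o(1)},$$

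where $Q$ is the standard Gaussian tail (Theorem 4). The obstacle is anatomical. The cells of an assembly were selected for having unusually *many* synapses from their stimulus. Plasticity can give a rival cell synapses of equal strength, but it cannot give it more of them.

In denser networks this obstacle can be overcome. The few rivals that get in can support one another, which lets more of them in. We show that their number, suitably scaled, is governed by the recursion $y\mapsto e^{xy}$, for an explicit parameter $x$ of order $N^{-(3-2\sqrt2)+o(1)}\sqrt{Kp}$. For $x<1/e$, no schedule gains more than a factor of $e$ from this feedback. For $x>1/e$ and slow enough plasticity, or for $x\ge2$ and any rate of plasticity, almost the whole assembly can be replaced. Once $x\gg\ln n$, the two assemblies can be merged exactly (Theorem 9).

Finally, we treat sparse networks down to $Kp=\ln N$, under strong plasticity. There the exponent $3-2\sqrt2$ is replaced by a Poisson analogue (Theorem 10).

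### Earlier Work on Association

Papadimitriou and Vempala [8] improved the analysis of assembly creation, and computed how much of the overlap between two *stimuli* survives projection. The constant $\sqrt2-1$ appears in their plasticity threshold (see also [2]). It arises there, as it does here, from comparing one Gaussian input with a sum of two. Association is an operation of the Assembly Calculus [9], where it is supported by simulations. Anari et al. [1] study which overlap patterns can be realized by families of sets, without reference to dynamics.

Gastaldi et al. [3] show, for attractor networks with a prescribed overlap, that two concepts cannot be retrieved separately once the overlap passes a critical value. Our question is which overlaps the learning dynamics can produce. The idea that temporal succession of stimuli can create correlations between their representations goes back at least to [4]. Our threshold, at which a recursion loses its fixed point, resembles that of bootstrap percolation [6]. We know of no earlier upper bound on association in the model of [7] that holds over all schedules, and of no earlier density threshold for merging.

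## 2 The Model

We use the model of [7], with stimuli of size $K$ as in its treatment of association.

- There are $n$ memory cells and two disjoint *stimuli* $S,T$, each consisting of $K$ sensory cells. Every possible synapse from a sensory or memory cell to a different memory cell is present independently with probability $p\le 1/2$.
- Weights start at 1. To *potentiate* a synapse is to replace its weight $w$ by $\min\{W,(1+\beta)w\}$. The plasticity $\beta>0$ and the ceiling $W\ge1+\beta$ are constants. Let $q$ be the number of potentiations needed to reach $W$.
- An *episode* is a sequence of *scenes* $\Sigma_1,\Sigma_2,\ldots$, each equal to $S$, $T$ or $S+T$ (the union). It starts from rest, with $R_0=\emptyset$. The firing set $R_t$ consists of the $K$ memory cells with the largest weighted input from $\Sigma_t\cup R_{t-1}$, with ties broken by a fixed order. All synapses from $\Sigma_t\cup R_{t-1}$ to $R_t$ are then potentiated. Weights persist between episodes.
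- *Storage* consists of an episode of $q+1$ scenes $S$, followed by an episode of $q+1$ scenes $T$. Let $A$ and $B$ be the first firing sets of these two episodes.
- A *schedule* is any finite sequence of finite episodes following storage. After the schedule comes the *test*, an episode that repeats $S$ indefinitely. Plasticity remains active in the test.

The *migration* at step $t$ of the test is $m_t=|R_t\setminus A|/K$. Our object of study is
$$m^*=\sup_{\text{schedules}}\ \sup_t\ m_t .$$
The model is symmetric in the two stimuli once they are stored. The two responses share at most $|A\cap B|$ cells plus the cells that migrate in either direction.

Throughout, $\sqrt n\le K\le n^{1-\delta}$ for a constant $\delta>0$, and $N=n/K$. All probabilities refer to the graph alone, and w.h.p. means with probability $1-o(1)$. **In Sections 3–6 we assume $Kp\ge\ln^4n$.**

We will often use the following property of the cap:

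$(\star)$ If every cell of $X$ has larger input than every cell of $X'$, then either all of $X$ fires or none of $X'$ does.

## 3 The Stored Assemblies

Let $d_X(v)$ be the number of synapses from a set $X$ to a cell $v$. Put
$$\sigma=\sqrt{Kp(1-p)},\qquad \xi_X(v)=\frac{d_X(v)-p|X|}{\sigma},\qquad z=Q^{-1}(1/N),\qquad \eta=\ln^{-3/4}n .$$
Note that $z=\Theta(\sqrt{\ln n})$ and $z\eta\to0$. For a fixed set $X$ with $|X|\le k\le K$, and for $h\sigma\ge2$, Bernstein's inequality gives an absolute constant $c>0$ such that
$$\Pr(|\xi_X(v)|>h)\le 2\exp\big(-c\min\{h^2K/k,\ h\sigma\}\big).\tag{1}$$

Call a random set of memory cells *local* if the membership of each cell is determined by the sensory synapses together with the synapses into that cell. The sets $A$, $B$ and $A\cap B$ are local. The next lemma is proved in the Appendix.

▶ **Lemma 1.** *The following hold w.h.p.*

1. *$\{\xi_S\ge z+\eta\}\subseteq A\subseteq\{\xi_S\ge z-\eta\}$, and all but $o(K)$ cells of $A$ have $\xi_S\le z+\ln^{-1/4}n$. The same holds for $B$ and $T$. Also $|A\cap B|\le K\ln n/N$.*
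2. *If $X$ is $S$, $T$, or one of a bounded number of given local sets of size at most $K$, then $|\xi_X(v)|=O(\sqrt{\ln n})$ for all $v$. In particular $d_X(v)=p|X|+o(Kp)$. Moreover $|\xi_{A\cap B}(v)|\le\eta$ for all $v$.*
3. *The empirical distributions of $\xi_T$ and of $\xi_A$ over $A$, and of $\xi_S$ and of $\xi_A$ over $B$, tend to the standard Gaussian.*
4. *For every set $X$ of at most $K/\ln^3n$ memory cells, only $O(|X|/\ln^{1/4}n)$ cells have $|\xi_X|>\eta$. For every set $X$ of at most $K$ memory cells, only $O(K/\ln n)$ cells have $|\xi_X|>\ln n$.*

Part 4 holds for all sets at once. This is what will allow the schedule to depend on the graph.

▶ **Lemma 2.** *W.h.p., after storage the synapses from $S\cup A$ to $A$ and from $T\cup B$ to $B$ have weight $W$, and all others have weight 1. Every later episode that begins with $S$ has $R_1=A$, and every one that begins with $T$ has $R_1=B$. If $W>3$, no cell outside $A\cup B$ ever fires.*

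**Proof.** Suppose $R_{t-1}=A$ during the storage of $S$. Cells of $A$ receive at least $(2+\beta-o(1))Kp$ and the others receive $(2+o(1))Kp$, so $R_t=A$. The same argument applies to $T$, since the synapses out of $A\cap B$ contribute only $o(Kp)$.

The set $A$ consists of the top $K$ cells by $d_S$. When $S$ is presented from rest, a cell of $A$ receives $Wd_S(v)$ and any other cell at most $Wd_S(v)$. Hence $R_1=A$, and likewise for $T$.

For the last claim, suppose that only cells of $A\cup B$ have fired so far, and that the scene contains $j\in\{1,2\}$ stimuli. A cell outside $A\cup B$ has all its incoming weights equal to 1, so it receives at most $(j+2+o(1))Kp$. The $K$ cells in the assembly of a presented stimulus each receive at least $(W+j-1-o(1))Kp$, which is larger. ◀

## 4 Joint Presentations

The protocol of [7] presents $S$, $T$ and $S+T$, each for a long time and starting from rest.

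▶ **Theorem 3.** *Let $Kp\ge\ln^4n$. W.h.p., after every schedule in which each episode repeats a single scene, the test has $R_t=A$ for all $t$.*

**Proof.** Episodes before the first joint one change nothing, by the proof of Lemma 2. Let $F$ be the first firing set of the first joint episode. At that step, cells lying in two, one, or neither of the assemblies receive $(2W+o(1))Kp$, $(W+1+o(1))Kp$ and $(2+o(1))Kp$, respectively. So $A\cap B\subseteq F\subseteq A\cup B$.

A cell of $A\setminus B$ receives exactly $(W+1)Kp+\sigma(W\xi_S+\xi_T)$. By Lemma 1(1,3), the empirical distribution of $W\xi_S+\xi_T-Wz$ over these cells tends to the standard Gaussian. The symmetric statement holds on $B\setminus A$. Hence $F\cap A$ and $F\cap B$ both have size $(1/2+o(1))K$. These sets depend only on the sensory synapses, so Lemma 1(2) applies to them.

We show by induction that $F$ fires at every step of a joint episode, $A$ at every step of an $S$-episode, and $B$ at every step of a $T$-episode. As long as this holds, the only weights that change are those from $S\cup T\cup F$ into $F$. After the first joint step, all sensory synapses into $F$ have weight at least $1+\beta$.

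Consider a later joint step. From the stimuli, a cell of $F$ receives at least $(W+1+\beta-o(1))Kp$, and any other cell at most $(W+1+o(1))Kp$. If $F$ fired at the previous step, it adds at least $(\frac{W+1}2-o(1))Kp$ to the former and at most $(\frac{W+1}2+o(1))Kp$ to the latter. So $F$ fires.

In an $S$-episode we have $R_1=A$. If $R_{t-1}=A$, then cells of $A$ receive $(2W-o(1))Kp$. Synapses from $A\setminus F$ to cells outside $A$ still have weight 1, so those cells receive at most $(W+\frac{W+1}2+o(1))Kp$. Hence $R_t=A$. The case of $T$ is symmetric. ◀

## 5 Arbitrary Schedules

Define
$$r=\sqrt2-1,\qquad \mu=2^{-r/2}\,Q(rz),\qquad x=r^2\Big(1-\frac1W\Big)\,z\,\mu\,\sqrt{\frac{Kp}{1-p}} .$$
Since $r^2=3-2\sqrt2$, we have $\mu=N^{-(3-2\sqrt2)+o(1)}$. For $0\le x_0<1/e$, let $y(x_0)\in[1,e)$ be the smallest solution of $y=e^{x_0y}$.

The *training schedule* consists of $q$ copies of the two-step episode $(T,\,S+T)$, followed by $q$ copies of the two-step episode $(S,\,T)$.

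▶ **Theorem 4.** *Let $Kp\ge\ln^4n$ and $W>3$, and suppose $x\to x_0\in[0,\infty]$. The following hold w.h.p.*

1. *If $x_0<1/e$, then $m^*\le(y(x_0)+o(1))\mu$.*
2. *If $x_0<1/e$, the training schedule gives $m_t\ge(1-o(1))\mu$ for all $t\ge2$. If $\beta$ is small enough in terms of $x_0$, $W$ and a given $\varepsilon>0$, it gives $\sup_tm_t\ge(y(x_0)-\varepsilon)\mu$.*
3. *If $x_0\ge2$, or if $x_0>1/e$ and $\beta$ is small enough in terms of $x_0$ and $W$, the training schedule gives $\sup_t m_t=1-o(1)$.*

In particular, if $Kp\le N^{6-4\sqrt2-\varepsilon}$ then $x_0=0$, and $m^*=(1+o(1))\mu$ for every $\beta$.

The outcome of the test is governed by the *score* $g(v)=\xi_S(v)+\xi_A(v)$. Typical cells of $A$ have score about $z$, and typical cells of $B$ have score about $0$. The next lemma, proved in the Appendix, locates the point where the two tails balance when $B$ is given a bonus $a$.

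▶ **Lemma 5.** *For $0\le a\le\frac12\ln^{-1/4}n$ there are levels $\theta_a$ such that w.h.p., uniformly in $a$ and in $|b|\le4\eta$, each of the sets*
$$\{v\in A: g(v)\le\theta_a+b\},\qquad\{v\in B: g(v)\ge\theta_a-a+b\}$$
*has $(1+o(1))\,\mu K e^{r^2za}$ cells. This remains true if we remove $A\cap B$ from both sets, and remove the cells with $\xi_A<0$ from the second.*

At step $t$ of the test, write $R_t=(A\setminus D)\cup I$, with $D\subseteq A$ and $I\subseteq B\setminus A$. This is possible by Lemma 2. Let $|D|=|I|=y_t\,\mu K$, so that $m_t=y_t\mu$ and $y_1=0$. Write the input of $v$ at step $t+1$ as $W(2Kp+\sigma J(v))$. Then
$$J(v)\le g(v)-\xi_D(v)+\xi_I(v),\tag{2}$$
with equality if all synapses from $S\cup R_t$ to $v$ have weight $W$. The parameter $x$ was defined so that, for every $k$,
$$r^2z\cdot\Big(1-\frac1W\Big)\frac{pk}{\sigma}=x\cdot\frac{k}{\mu K}.\tag{3}$$

In the following lemmas we assume $W>3$ and the conclusions of Lemmas 1, 2 and 5. The error terms do not depend on $t$ or on the schedule.

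▶ **Lemma 6.** *After any schedule, if $y_t$ and $xy_t$ are $O(1)$, then $y_{t+1}\le e^{xy_t}+o(1)$.*

**Proof.** Let $a=(1-1/W)p|I|/\sigma$, so that $r^2za=xy_t$ by (3). Discard the cells with $|\xi_D|>\eta$ or $|\xi_I|>\eta$. By Lemma 1(4) there are $o(\mu K)$ of them.

A cell of $A$ receives at least $W(d_S+d_A-d_D)+d_I$. So the remaining cells of $A$ have $J\ge g-a-2\eta$, while by (2) the remaining cells of $B$ have $J\le g+2\eta$. Apply $(\star)$ to the remaining cells of
$$\{v\in A: g>\theta_a+3\eta\}\quad\text{and}\quad\{v\in B\setminus A: g<\theta_a-a-2\eta\}.$$
If all of the former fire, Lemma 5 gives $|A\setminus R_{t+1}|\le(e^{xy_t}+o(1))\mu K$. If none of the latter fire, it gives the same bound on $|R_{t+1}\setminus A|$. These two numbers are equal. ◀

The training schedule is designed to make this bound tight. It gives almost every cell of $B$ full weight from $S$ and from $A$, while leaving the synapses from $B$ back to $A$ weak.

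▶ **Lemma 7.** *The same set $Y$ fires at step 2 of all the training episodes $(S,T)$. For every constant $c\ge0$ and large $n$, it contains $\{v\in B:\xi_A(v)\ge-c\}$. In particular $|B\setminus Y|=o(K)$. Training raises the synapses from $S$ to $B$, and from $T\cup A$ to $Y$, to weight $W$, and changes no others.*

**Proof.** In an episode $(T,S+T)$ we have $R_1=B$. At step 2, cells of $B$ receive at least $(2W+1-o(1))Kp$ and the others at most $(W+2+o(1))Kp$. So $R_2=B$, and the only effect of these $q$ episodes is to saturate the synapses from $S$ to $B$.

In an episode $(S,T)$ we have $R_1=A$. Let $Y$ be the set $R_2$ in the first such episode. Only synapses into $Y$ gain weight, so $Y$ wins in every repetition.

It remains to examine that first episode. Cells of $A\cap B$ receive $(2W-o(1))Kp$ and fire. For the other cells of $A\cup B$, write the input as $(W+1)Kp+\sigma V$. Then
$$V=\xi_T+W\xi_A\ \text{ on }A\setminus B,\qquad V=W\xi_T+\xi_A+\kappa+O(\eta)\ \text{ on }B\setminus A,$$
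where $\kappa=(W-1)p|A\cap B|/\sigma\ge0$.

A cell $v\in B\setminus A$ with $\xi_A(v)\ge-c$ has $V(v)\ge Wz+\kappa-c-o(1)$. By Lemma 1(1,3), it beats all but $o(K)$ cells of $A$. It also beats the $\Omega(K)$ cells of $B\setminus A$ that have $\xi_A\le-c-1$ and $\xi_T\le z+o(1)$. So fewer than $K$ cells of $A\cup B$ rank above $v$, and $v\in Y$. ◀

▶ **Lemma 8.** *In the test that follows training, suppose $y_t\le\ln^3n$. Let $I'\subseteq I$ be a set whose synapses to $A\setminus B$ have weight at most $w\le W$ when $R_{t+1}$ is selected. Then*
$$y_{t+1}\ge(1-o(1))\min\{e^h,\ln^4n\}-o(y_t),\qquad\text{where } h=x\cdot\frac{W-w}{W-1}\cdot\frac{|I'|}{\mu K}.$$

**Proof.** A cell $v\in A\setminus B$ falls short of the input it would have at full weight by at least $(W-w)d_{I'}(v)$. By (3),
$$J(v)\le g(v)-\frac{h}{r^2z}+|\xi_D(v)|+|\xi_I(v)|+|\xi_{I'}(v)|.\tag{4}$$
By Lemma 7, equality holds in (2) on $B\cap Y$, and this set includes every cell of $B$ with $\xi_A\ge0$.

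Let $a=\min\{h,4\ln\ln n\}/(r^2z)$, which lies in the range of Lemma 5. Discard the $o(y_t)\mu K$ cells at which one of $|\xi_D|,|\xi_I|,|\xi_{I'}|$ exceeds $\eta$. The remaining cells of
$$\{v\in B\setminus A:\ \xi_A\ge0,\ g\ge\theta_a-a+2\eta\}$$
have $J\ge\theta_a-a$. The remaining cells of $\{v\in A\setminus B: g\le\theta_a-4\eta\}$ have $J\le\theta_a-a-\eta$. By $(\star)$, either all of the former fire or none of the latter do. In both cases Lemma 5 gives the claim. ◀

**Proof.** (of Theorem 4.) *Part 1.* Since $x_0<1/e$, every constant $y'$ slightly larger than $y(x_0)$ satisfies $e^{x_0y'}<y'$. We have $y_1=0$, and by Lemma 6, $y_t\le y'$ implies $y_{t+1}\le y'$ for large $n$.

*Part 2.* By Part 1, $y_t=O(1)$. Lemma 8 with $I'=\emptyset$ gives $y_{t+1}\ge1-o(1)$.

For the second claim, let $\hat y_1=0$ and $\hat y_{t+1}=e^{x_0\hat y_t}$, and fix a horizon $t_0$. The synapses from $B\setminus A$ to $A\setminus B$ begin the test at weight 1. Up to step $t_0$ they have weight at most $w=(1+\beta)^{t_0}$, which is below $W$ for small $\beta$. Lemma 6, and Lemma 8 with $I'=I$, give
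$$\exp\Big(x_0\,\frac{W-w}{W-1}\,y_t\Big)-o(1)\ \le\ y_{t+1}\ \le\ \exp(x_0y_t)+o(1)\qquad(t<t_0).\tag{5}$$
By taking $\beta$ small we can therefore make $y_1,\dots,y_{t_0}$ as close as we like to $\hat y_1,\dots,\hat y_{t_0}$. This holds for every finite $x_0$. When $x_0<1/e$, the sequence $\hat y_t$ increases to $y(x_0)$, and the claim follows.

*Part 3.* Potentiation during the test eventually removes the handicap of $A$, so we rely only on cells that are firing for the first time. Let $j_t\,\mu K$ be the number of cells of $B\setminus A$ that have fired by step $t$ of the test, and let $f_t=j_t-j_{t-1}$. Call step $t$ *explosive* if
$$f_t\ge j_t/2>0\qquad\text{and}\qquad e^{xf}\ge5f\ \text{ for all } f\ge f_t .$$

First we find an explosive step. If $x_0\ge2$, then step 2 is explosive, because $j_1=0$, $y_2\ge1-o(1)$ by Lemma 8, and $e^{xf}\ge exf\ge5f$.

If $1/e<x_0<2$, then $\hat y_t\to\infty$ and $\hat y_{t+1}/\hat y_t\to\infty$. Choose $t_0$ with $\hat y_{t_0}\ge\max\{100,\,8\sum_{t<t_0}\hat y_t\}$. By (5), for small $\beta$ we have $j_{t_0}\ge\hat y_{t_0}/2$ and $j_{t_0-1}\le\hat y_{t_0}/8+o(1)$. So $f_{t_0}\ge j_{t_0}/2\ge25$, and step $t_0$ is explosive.

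Now suppose step $t$ is explosive and $f_t\le\ln^2n$. Let $I'$ be the set of cells of $I$ that fire for the first time in the test. Their synapses to $A\setminus B$ still have weight 1. Since $y_t\le2f_t$, Lemma 8 gives
$$j_{t+1}\ge y_{t+1}\ge(5-o(1))f_t\ge4f_t\ge2j_t .$$
So step $t+1$ is explosive and $f_{t+1}\ge2f_t$. We must therefore reach a step with $f_t>\ln^2n$.

At that step, use (4) with the same choice of $I'$, together with the second half of Lemma 1(4). All scores are $O(\sqrt{\ln n})$. So all but $o(K)$ cells of $A$ have $J\le-\Omega(\ln^{3/2}n)$, and all but $o(K)$ cells of $B$ have $J\ge-3\ln n$. By $(\star)$, $m_{t+1}=1-o(1)$. ◀

## 6 Merging

Theorem 4(3) concerns a single step of the test. Slightly above the threshold, the takeover is exact and lasting.

▶ **Theorem 9.** *Let $Kp\ge\ln^4 n$, $W>3$ and $x/\ln n\to\infty$. (The last condition holds if $Kp\ge N^{6-4\sqrt2+\varepsilon}$.) For every $\beta$, w.h.p. the test after the training schedule has $R_t=B$ for all $t\ge4$. Presenting $T$ instead gives $R_t=B$ for all $t\ge1$.*

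**Proof.** Write $R_2=(A\setminus D)\cup I$. Lemmas 6 and 8 give $|I|=(1+o(1))\mu K$. We first show that w.h.p.
$$|\xi_D(v)|,\ |\xi_I(v)|\le2\eta\quad\text{for every cell } v.\tag{6}$$

Define $Y$ and $R_2$ on every graph by using the weights listed in Lemmas 2 and 7. W.h.p. these definitions agree with the process. The input of a cell in the contest for $Y$ depends only on the sensory synapses and on the synapses into that cell. Its input in the contest for $R_2$ depends, in addition, only on whether it belongs to $Y$.

Now delete the recurrent synapses into $v$. This changes $Y$ by at most one swap. It therefore changes at most three inputs in the second contest, and changes $R_2$ by at most three swaps. So $D$ and $I$ differ in $O(1)$ cells from sets that are independent of the recurrent synapses into $v$. Inequality (1) and a union bound over $v$ give (6).

*Step 3.* Let $a=(1-1/W)p|I|/\sigma$. By (3), $a=\Theta(x/z)\gg\sqrt{\ln n}$. The synapses from $I$ to $A\setminus B$ have weight 1. So by (6),
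$$J=g-a+O(\eta)\ \text{ on }A\setminus B,\qquad J=g+O(\eta)\ \text{ on }B\cap Y .$$
Hence all of $B\cap Y$ fires, and only $o(K)$ cells of $A\setminus B$ fire. Since $\Omega(K)$ cells of $A\setminus B$ have $g\ge z+4$, we get
$$R_3\setminus B\subseteq X:=\{v\in A:g\ge z+3\}.$$
By Lemma 7,
$$B\setminus R_3\subseteq Z:=\{v\in B:\xi_A<-3\}.$$
Both $X$ and $Z$ are local, and by Lemma 1(1,3) both have size at most $K/4$.

*Step 4.* Each cell of $B$ receives at least
$$W(d_S+d_B-d_Z)\ge(7W/4-o(1))Kp .$$
The only potentiated synapses from $B$ to $A\setminus B$ start in $(A\cap B)\cup I$, and they contribute $o(Kp)$ to any cell. So a cell of $A\setminus B$ receives at most $(W+1+W/4+o(1))Kp$, which is smaller. Thus $R_4=B$.

No cell of $A\setminus B$ fires at this step, so none gains weight, and the same bounds apply at all later steps.

When $T$ is presented, $R_1=B$. From then on, cells of $B$ receive $(2W-o(1))Kp$ and the others at most $(W+1+o(1))Kp$. ◀

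## 7 Sparse Networks

The parameters suggested in [7] for the human brain have $Kp=10$ and $\ln N\approx6.9$. This motivates the range $\ln N\le Kp\le\ln^4n$, in which degrees have Poisson tails.

Write $\lambda=Kp$, $\ell=\ln N$ and $\Lambda(a)=a\ln(a/\lambda)-a+\lambda$. Define $\tau>\lambda$, then $s\in(\max\{0,2\lambda-\tau\},\lambda)$, and finally $\rho$ by
$$\Lambda(\tau)=\ell,\qquad \Lambda(s)=2\Lambda\Big(\frac{\tau+s}2\Big)=\rho\,\ell .$$
The solution $s$ exists and is unique. On the given interval $\Lambda(s)$ decreases to 0, while $2\Lambda(\frac{\tau+s}{2})$ increases. The latter vanishes at $s=2\lambda-\tau$, and by convexity it stays below $\ell\le\lambda=\Lambda(0)$.

The exponent $\rho\in(0,1)$ depends only on $\lambda/\ell$. As $\lambda/\ell\to\infty$, the quadratic approximation of $\Lambda$ gives $\rho\to3-2\sqrt2$.

▶ **Theorem 10.** *There is a constant $\beta_0=\beta_0(\delta)$ such that, if $\beta\ge\beta_0$ and $\ln N\le Kp\le\ln^4n$, then w.h.p. $m^*=N^{-\rho+o(1)}$. The training schedule attains this exponent.*

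**Proof.** Put $\Delta=\sqrt{\lambda\ell}\le\lambda$ and $\nu=(\tau+s)/2$. The quantities $(\tau-\lambda)/\Delta$, $(\lambda-s)/\Delta$, $(\nu-\lambda)/\Delta$, $s/\lambda$, $\rho$ and $1-\rho$ are positive continuous functions of $\lambda/\ell\in[1,\infty)$, with positive finite limits at infinity. So all of them are $\Theta(1)$.

Fix a small $\varepsilon>0$. Implied constants below do not depend on $\varepsilon$. Stirling's formula shows that, near each of the points $\tau,s,\nu$, the point and tail probabilities of $\mathrm{Bin}(K,p)$ at $a$ are $e^{-\Lambda(a)+o(\ell)}$. Moving $a$ by $\varepsilon\Delta$ changes $\Lambda(a)$ by $\Theta(\varepsilon\ell)$. For $\mathrm{Bin}(2K,p)$ the rate is $2\Lambda(a/2)$.

*Storage.* The Chernoff and Markov inequalities give the following w.h.p.

- All of $d_S,d_T,d_A,d_B$ are at most $C_0\lambda$, for a constant $C_0=C_0(\delta)$.
- Every cell of $A$ has $d_S\ge\tau-\varepsilon\Delta\ge\lambda$, and all but $o(K)$ have $d_S\le\tau+\varepsilon\Delta$. The same holds for $B$ and $T$.
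- $|A\cap B|\le KN^{-1/2}$, and consequently $d_{A\cap B}(v)=O(1)$ for all $v$.

Take $\beta_0=4C_0$. Once potentiated, the assembly of a presented stimulus receives more than $4C_0\lambda$ per cell. During storage, the other cells receive at most $2C_0\lambda+O(1)$. Afterwards, cells outside $A\cup B$ receive at most $4C_0\lambda$. So all the conclusions of Lemma 2 hold.

*Upper bound.* Let $k_0=KN^{-\rho+C_1\varepsilon}$, for a large constant $C_1$. By Markov's inequality, w.h.p. each of
$$P=\{v\in A:d_A\le s+2\varepsilon\Delta\},\qquad P'=\{v\in B:d_S+d_A>\tau+s\}$$
has at most $k_0/2$ cells.

For small $\varepsilon$ we have $k_0p\le n^{-\Omega(1)}$. So there is a constant $C$ such that $\Pr(d_X(v)>C)\le(k_0p)^C\le n^{-20}$ whenever $|X|\le k_0$. There are at most $n^{2k_0}$ such sets $X$. By a union bound, w.h.p. each of them has at most $k_0/4$ cells with $d_X>C$.

Suppose $R_t=(A\setminus D)\cup I$ with $|I|\le k_0$. Discard the at most $k_0/2$ cells with $d_D>C$ or $d_I>C$. The remaining cells of $A\setminus P$ receive at least $W(\tau+s+\varepsilon\Delta-C)$. The remaining cells of $B\setminus(A\cup P')$ receive at most $W(\tau+s+C)$, which is less. By $(\star)$, $|R_{t+1}\setminus A|\le k_0$. Induction gives $m^*\le N^{-\rho+C_1\varepsilon}$.

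*Lower bound.* Call $v\in B$ a *candidate* if $d_S$ and $d_A$ both lie in $[\nu+\varepsilon\Delta,\nu+2\varepsilon\Delta]$ and $d_{B\setminus A}\ge\lambda-\varepsilon\Delta$. Candidates lie outside $A$, since $\nu+2\varepsilon\Delta<\tau-\varepsilon\Delta$. Expose the synapses from $T$, then those from $S$, then the recurrent ones. Chernoff bounds show that w.h.p. there are at least $KN^{-\rho-O(\varepsilon)}$ candidates. This number is a positive power of $n$, because $K\ge N$.

Call a cell *typical* if it lies in exactly one assembly, its degree from that assembly's stimulus is within $\varepsilon\Delta$ of $\tau$, and the other three of $d_S,d_T,d_A,d_B$ are within $\varepsilon\Delta$ of $\lambda$. W.h.p. all but $o(K)$ cells of $A\cup B$ are typical.

As in Lemma 7, within each half of the training schedule the same set fires at step 2 of every episode. Up to errors $O(\varepsilon\Delta)$, the inputs at step 2 of the first episode of each half are as follows.

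| Episode | Candidate (at least) | Typical cell of $B$ | Typical cell of $A$ |
|---|---|---|---|
| $(T,S+T)$ | $W(\tau+\lambda)+\nu$ | $W(\tau+\lambda)+\lambda$ | $W\tau+2\lambda$ |
| $(S,T)$ | $W\tau+\nu$ | $W\tau+\lambda$ | $W\lambda+\lambda$ |

The last entry excludes the cells of $A$ that fired in the first half. By the first row, there are only $o(K)$ of them.

In each row, a candidate beats all but $o(K)$ cells of $A\cup B$, so it fires. After training, its synapses from $S$ and $A$ therefore have weight $W$. At step 2 of the test it receives at least $W(\tau+s+2\varepsilon\Delta)$.

W.h.p. at least $KN^{-\rho-O(\varepsilon)}$ cells of $A$ have $d_S\le\tau+\varepsilon\Delta$ and $d_A\le s$, and these cells receive less. By $(\star)$, $m_2\ge N^{-\rho-O(\varepsilon)}$. Since $\varepsilon$ was arbitrary, the theorem follows. ◀

## 8 Discussion and Further Research

Below the threshold, association between two consolidated assemblies vanishes as $N$ grows, but it does so slowly. At $N=10^3$ the formula for $\mu$ gives about $8.7\%$. Our results are asymptotic, so this figure is only indicative. It does show that overlaps of several percent in simulations are no evidence of a constant limit.

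Consolidation is essential to the upper bounds. Let $Kp\ge\ln^4n$, and suppose the storage of $S$ is stopped when its synapses to $A$ have weight $w<W$. Then $S+T$, presented from rest, fires $B$, because $W+1>w+1$. After $q$ such one-step episodes, $S$ alone fires $B$ as well. So a memory stored below the ceiling can be captured at every density in this range.

Several questions remain. Our upper bounds use a large enough ceiling to keep all activity inside $A\cup B$. With a lower ceiling, or with many stored memories, a long schedule might gradually recruit other cells, and we do not know how much association is then possible. For a fixed $\beta$, we locate the critical value of $x$ only between $1/e$ and $2$. Finally, weights in this model never decrease. It would be interesting to know which forms of synaptic depression or homeostasis allow a consolidated assembly in a sparse network to move by a constant fraction while remaining distinct from its partner.

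## 9 Appendix

We use the de Moivre–Laplace estimate in the following form. Let $\zeta$ be a standardized $\mathrm{Bin}(K,p)$ or $\mathrm{Bin}(2K,p)$ variable, with lattice spacing $\gamma=O(1/\sigma)$, and let $\phi$ be the Gaussian density. For lattice points $|a|=O(\sqrt{\ln n})$, Stirling's formula gives
$$\Pr(\zeta=a)=\gamma\,\phi(a)\big(1+O((1+|a|^3)/\sigma)\big)=\gamma\,\phi(a)\big(1+O(\ln^{-1/2}n)\big).$$
Summing, and bounding the far tail by Bernstein's inequality, we find that both tails beyond $0\le a=O(\sqrt{\ln n})$ equal $Q(a)(1+O(\ln^{-1/2}n))$. We also use the expansion $Q(a+b)=Q(a)\exp(-ab+O(|b|/a+b^2))$, valid for large $a$ and $|b|\le1$.

**Proof of Lemma 1.** (1) The number of cells with $\xi_S\ge z\pm\eta$ is binomial, with mean $K(1\mp\Theta(\ln^{-1/4}n))$. Chernoff's bound gives the two inclusions. The expected number of cells with $\xi_S>z+\ln^{-1/4}n$ is $o(K)$. The expected number with both $\xi_S$ and $\xi_T$ at least $z-\eta$ is $(1+o(1))K/N$. Markov's inequality gives the remaining claims.

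(2) Let $X$ be local. Condition on the sensory synapses and on the synapses into all cells other than $v$. This fixes $X\setminus\{v\}$ and leaves the recurrent synapses into $v$ unexposed. Now apply inequality (1) and a union bound over $v$. For $S$ and $T$, the inequality applies directly.

(3) The values of $\xi_T$ are independent of $A$, and those of $\xi_S$ are independent of $B$. Given the sensory synapses, the values of $\xi_A$ are independent across cells. The claim follows from the central limit theorem and the law of large numbers.

(4) Fix $k\ge1$, and write the bound in inequality (1) as $2e^{-\Gamma}$. Suppose $\Gamma\ge4\ln n$, and let $j=\lceil4k\ln n/\Gamma\rceil$. The probability that some set of size $k$ has $j$ cells with $|\xi_X|>h$ is at most
$$n^k(2ne^{-\Gamma})^j\le n^ke^{-j\Gamma/2}\le n^{-k}.$$
This sums to $o(1)$ over $k$. For $h=\eta$ and $k\le K/\ln^3n$ we have $\Gamma=\Omega(\ln^{5/4}n)$. For $h=\ln n$ and $k\le K$ we have $\Gamma=\Omega(\ln^2n)$. ◀

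**Proof of Lemma 5.** Let $u=rz$, so that $z-u=\sqrt2\,u$ and $z+u=\sqrt2\,z$. We claim that w.h.p., uniformly for $|b|\le\ln^{-1/4}n$,
$$|\{v\in A:g\le\sqrt2u+b\}|=(1+o(1))\,2^{-1/2}KQ(u)\,e^{ub},\tag{7}$$
$$|\{v\in B:g\ge\sqrt2u+b\}|=(1+o(1))\,KQ(u)\,e^{-ub/\sqrt2}.\tag{8}$$
Shifting $b$ by $O(\eta)$ changes the right-hand sides only by a factor $1+o(1)$.

Give each cell of $A$ a dummy loop with probability $p$. This changes $\xi_A$ by at most $1/\sigma\le\eta$. The triples $(\xi_S,\xi_T,\xi_A)(v)$ are now independent across cells, and their coordinates are independent standardized $\mathrm{Bin}(K,p)$ variables.

By Lemma 1(1), it suffices to prove (7) and (8) with $A$ and $B$ replaced by $\{\xi_S\ge z\pm\eta\}$ and $\{\xi_T\ge z\pm\eta\}$, keeping $g$ as it is. The counts are then binomial. We show below that their means are the stated expressions, which equal $KN^{-r^2+o(1)}\ge n^{\Omega(1)}$. Chernoff's bound on a grid of values of $b$ with spacing $\eta$, together with monotonicity in $b$, then proves the claim.

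For (7), sum over the lattice values $\xi_S=z+w$. A value with $\pm\eta\le w\le\ln^{-1/4}n$ contributes
$$n\Pr(\xi_S=z+w)\Pr(\xi_A\le-u-w+b)=(1+o(1))\,\frac{n\phi(z)}{\sigma}\,Q(u)\,e^{ub}\,e^{-(z+u)w}.$$
Since $n\phi(z)=(1+o(1))Kz$, these terms add up to $(1+o(1))\frac z{z+u}KQ(u)e^{ub}$, and $\frac{z}{z+u}=2^{-1/2}$. Larger values of $w$ contribute $o(K)\,Q(u-b)$, which is negligible.

For (8), note that $g/\sqrt2$ is a standardized $\mathrm{Bin}(2K,p)$ variable independent of $\xi_T$. So the mean is $(1+o(1))KQ(u+b/\sqrt2)$, as required.

Now set
$$\theta_a=\sqrt2\,u+r\Big(\frac{\ln2}{\sqrt2\,u}+a\Big).$$
Since $(1-r)/\sqrt2=r$ and $r/\sqrt2-1/2=-r/2$, both (7) at level $\theta_a$ and (8) at level $\theta_a-a$ equal
$$(1+o(1))\,2^{-r/2}KQ(u)\,e^{rua}=(1+o(1))\,\mu Ke^{r^2za}.$$

Finally, $|A\cap B|\le KN^{-1+o(1)}$. A cell counted in (8) that has $\xi_A<0$ must have $\xi_S\ge\sqrt2u-1$, and by Markov's inequality $B$ contains at most $KN^{-2r^2+o(1)}$ such cells w.h.p. Both numbers are negligible compared with $KN^{-r^2+o(1)}$. ◀
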